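# Relaxed Monotonicity, Martingales and the Generalized Complementarity Problem in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\varphi$ be an upper semicontinuous point-to-set mapping on $\mathbb R^d$ with compact convex values and linear growth, acting pointwise on $L^2$. We prove that its complementarity problems are solvable on all closed convex cones, under all $(S)_+$ perturbations that make them coercive, if and only if $\varphi$ contains a relaxed monotone mapping. This condition is equivalent to a martingale inequality and can hold when $\varphi$ has no monotone selection. The proof rests on a selection theorem in separable Hilbert space. For general convex-valued mappings of linear growth, we characterize approximate solvability of the perturbed problems for all Cartesian powers.

## 1. Introduction

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space and $\rightharpoonup$ denotes weak convergence. A *mapping* is a point-to-set mapping $F$ that has nonempty closed convex values and is bounded on bounded sets. Its support function is
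$$h_F(x;v)=\max_{y\in F(x)}\langle y,v\rangle .$$
We call $F$ *upper hemicontinuous* if every $h_F(\cdot\,;v)$ is upper semicontinuous. It has *linear growth* if $|y|\le c(1+|x|)$ for $y\in F(x)$. It is *coercive* if $\min_{y\in F(x)}\langle y,x\rangle/|x|\to\infty$ as $|x|\to\infty$.

A single-valued $G$ is of *class $(S)_+$* [1] if it is continuous and bounded on bounded sets, and if $x_j\rightharpoonup x$ and $\limsup\langle G(x_j),x_j-x\rangle\le0$ imply $x_j\to x$. Continuous bounded strongly monotone operators and their compact perturbations are examples.

Given a closed convex cone $K$ with dual cone $K^*$ and a mapping $T$ on $K$, the *generalized complementarity problem* GCP$(T,K)$ asks for $x$ and $w$ with
$$x\in K,\qquad w\in T(x)\cap K^*,\qquad \langle w,x\rangle=0. \tag{1}$$
Karamardian's condition [8] requires a nonempty set $D\subset K$ such that each $x\in K\setminus D$ admits $z\in D$ with
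$$\langle w,x-z\rangle>0\qquad\text{for all } w\in T(x). \tag{2}$$
Yao [14] solved (1) for upper semicontinuous $T$ when $D$ and the values of $T$ are norm compact. Coercivity supplies only a bounded $D$, and point-to-set laws acting on $L^2$ seldom have compact values. The usual remedy is to write $T=F+G$, with $G$ of class $(S)_+$ and $F$ monotone or pseudomonotone [2]. We ask what is really required of $F$.

Call $F$ *relaxed monotone* if, for all $x,x'$ and every $y\in F(x)$, *some* $y'\in F(x')$ satisfies $\langle y'-y,x'-x\rangle\ge0$. Equivalently,
$$h_F(x;x'-x)\le h_F(x';x'-x). \tag{3}$$
Up to sign, this is the relaxed one-sided Lipschitz condition with constant zero, known from differential inclusions [5]. Donchev [4] and Rieger and Weth [12] proved solvability theorems under strong forms of it. Converses of existence theorems were obtained by Ernst and Théra [6] for linear operators and by Lassonde [9] for Minty inequalities.

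We prove three theorems.

- Theorem 2.3 shows that $D$ need only be bounded when $T=F+G$, where $G$ is of class $(S)_+$ and $F$ is upper hemicontinuous and contains a relaxed monotone mapping.
- Theorem 2.5 treats arbitrary mappings of linear growth. It characterizes approximate solvability, for all Cartesian powers and all uniformly continuous $(S)_+$ perturbations with coercive sum, by a selection property.
- Theorem 2.6 shows that, for upper semicontinuous pointwise laws of linear growth on $L^2$, containing a relaxed monotone mapping is necessary as well as sufficient for the conclusion of Theorem 2.3(b).

Example 2.7 shows that relaxed monotonicity does not reduce to monotonicity by selection.

## 2. The Main Results

The *defect* of a bounded, possibly discontinuous, function $f$ on a bounded closed convex set $C$ is the supremum of $\limsup\langle f(x_j),x-x_j\rangle$ over all sequences $x_j\rightharpoonup x$ in $C$. Defect zero is the generalized monotonicity condition of Hess [7]. Operators of class $(S)_+$ have defect zero.

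We begin with two lemmas. In both, $C\subset H$ is nonempty, bounded, closed and convex.

**Lemma 2.1.** *Let a weak neighborhood $U(p_1,\dots,p_m)$ of $p_m$ in $C$ be given for each finite sequence in $C$. Then one can assign to each $x\in C$ a sequence $p_1(x),p_2(x),\dots$ in $C$ with the following properties.*

(i) *The points $x$ and $p_l(x)$, $l\ge m$, belong to $U(p_1(x),\dots,p_m(x))$.*

(ii) *Let $F$ be a mapping on $C$ and let $\varepsilon_i\to\theta$. Suppose that*
$$h_F\Big(x;\,x-\sum\alpha_ip_i(x)\Big)\ge-\sum\alpha_i\varepsilon_i \tag{4}$$
*for every $x$ and every finite convex combination. Then $F$ has a selection of defect at most $\theta$.*

**Proof.** Fix a metric for the weak topology of $C$, which is compact. We construct a finitely branching family of weakly compact sets, starting with $C_\emptyset=C$. Suppose $C_s$ is defined for a sequence $s$ of length $m-1$. For each $p\in C_s$ take a closed metric ball $B_p\subset U(s,p)$ with center $p$ and positive radius at most $1/m$. Finitely many of these balls cover $C_s$. For their centers put $C_{(s,p)}=C_s\cap B_p$.

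Assign to $x$ a branch all of whose sets contain $x$. Then (i) holds. Moreover, $p_m(\cdot)$ takes finitely many values, and $p_m(x)$ is within $1/m$ of $x$ in the weak metric.

Assume (4). By the minimax theorem and the weak compactness of $F(x)$, there is $f(x)\in F(x)$ with $\langle f(x),x-p_m(x)\rangle\ge-\varepsilon_m$ for all $m$. Let $x_j\rightharpoonup x$. Pass to a subsequence along which $\langle f(x_j),x_j-x\rangle$ tends to its lower limit, $f(x_j)\rightharpoonup y$, and each $p_m(x_j)$ is eventually a constant $q_m$. Then $q_m\rightharpoonup x$ and
$$\lim_j\langle f(x_j),x_j-x\rangle\ge-\varepsilon_m+\langle y,q_m-x\rangle .$$
Letting $m\to\infty$ proves (ii). ∎

**Lemma 2.2.** *Let $f:C\to H$ be bounded with defect at most $\theta$, and let $G:C\to H$ be bounded and continuous. Then there are sequences $x_m\rightharpoonup x$ in $C$ and $y_m\rightharpoonup y$ such that $y_m\in\operatorname{conv}\{f(z):|z-x_m|\le1/m\}$ and*
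$$\liminf\langle y_m+G(x_m),z-x_m\rangle\ge0\quad(z\in C),\qquad \limsup\langle G(x_m),x_m-x\rangle\le\theta. \tag{5}$$

**Proof.** Take increasing polytopes $P_m\subset C$ with dense union. A partition of unity gives a continuous $f_m$ on $P_m$ whose value at each point is a convex combination of values of $f$ at points within $1/m$. By [14, Lemma 2.1], some $x_m\in P_m$ satisfies
$$\langle f_m(x_m)+G(x_m),z-x_m\rangle\ge0\qquad(z\in P_m).$$
Put $y_m=f_m(x_m)$ and pass to weakly convergent subsequences. Density and boundedness give the first part of (5).

Some $x_m'$ within $1/m$ of $x_m$ satisfies $\langle f(x_m'),x_m-x\rangle\le\langle y_m,x_m-x\rangle$. Hence $\liminf\langle y_m,x_m-x\rangle\ge-\theta$. Taking $z=x$ gives the second part. ∎

These lemmas yield the existence theorem.

**Theorem 2.3.** (a) *Every relaxed monotone mapping on a nonempty bounded closed convex set $C\subset H$ has a selection of defect zero.*

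(b) *Let $K\subset H$ be a closed convex cone. Let $F$ be an upper hemicontinuous mapping on $K$ that contains a relaxed monotone mapping, and let $G:K\to H$ be of class $(S)_+$. If $T=F+G$ satisfies (2) with a bounded set $D$, then GCP$(T,K)$ has a solution.*

**Proof.** (a) Let $h$ be the support function, $M$ a bound for the values, and $L$ the diameter of $C$. Define finite sets by $W(p_1)=\{p_1\}$ and
$$W(p_1,\dots,p_m)=\{(1-\lambda)w+\lambda p_m:\ w\in W(p_1,\dots,p_{m-1}),\ \lambda\in2^{-m}\mathbb Z\cap[0,1]\}.$$
Let $U(p_1,\dots,p_m)$ consist of the points $z\in C$ such that
$$h(w;z-w)>h(w;p_m-w)-2^{-m}\qquad\text{for all } w\in W(p_1,\dots,p_m). \tag{6}$$
This set is weakly open in $C$, because $h(w;\cdot)$ is weakly lower semicontinuous. Apply Lemma 2.1, fix $x$, and write $p_i=p_i(x)$.

For a convex combination $w=\sum_{i\le m}\alpha_ip_i$, put $\beta=\sum_{i\le m}\alpha_i\sum_{l=i}^m2^{-l}$. We claim that some $\hat w\in W(p_1,\dots,p_m)$ satisfies
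$$|w-\hat w|\le L\beta,\qquad h(\hat w;z-\hat w)\ge-\beta\quad\text{for } z\in\{x,p_{m+1},p_{m+2},\dots\}. \tag{7}$$
For $m=1$ this is (6). For $m>1$ write $w=(1-\lambda)w'+\lambda p_m$, and let $\beta',\hat w'$ correspond to $w'$. Then $\beta=(1-\lambda)\beta'+2^{-m}$. Round $\lambda$ up to $\hat\lambda\in2^{-m}\mathbb Z$ and put $\hat w=(1-\hat\lambda)\hat w'+\hat\lambda p_m$. The identity
$$w-\hat w=(1-\lambda)(w'-\hat w')+(\hat\lambda-\lambda)(\hat w'-p_m)$$
gives the first part of (7). By (3),
$$h(\hat w;p_m-\hat w)=(1-\hat\lambda)h(\hat w;p_m-\hat w')\ge(1-\hat\lambda)h(\hat w';p_m-\hat w')\ge-(1-\lambda)\beta'.$$
Together with (6), this gives the second part.

From (3) and (7),
$$h(x;x-w)\ge h(x;x-\hat w)-ML\beta\ge h(\hat w;x-\hat w)-ML\beta\ge-(1+ML)\beta .$$
Thus (4) holds with $\varepsilon_i=(1+ML)2^{1-i}\to0$.

(b) Choose $R>\sup_{z\in D}|z|$ and let $C=\{z\in K:|z|\le R\}$. Apply Lemma 2.2 to the selection from (a). By (5) and the $(S)_+$ property, $x_m\to x$. Upper hemicontinuity gives $\langle y,v\rangle\le h_F(x;v)$ for all $v$, so $y\in F(x)$.

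Hence $w=y+G(x)\in T(x)$ satisfies $\langle w,z-x\rangle\ge0$ on $C$. By (2), $x\in D$, so $|x|<R$. Testing with $z=x+tv$, for $v\in K$ and small $t>0$, gives $w\in K^*$. Testing with $z=0$ then gives $\langle w,x\rangle=0$. ∎

We turn to necessity. For a mapping $F$ on $H$ put
$$F^\varepsilon(x)=\overline{\operatorname{conv}}\bigcup_{|z-x|\le\varepsilon}F(z),\qquad F_n(x_1,\dots,x_n)=F(x_1)\times\dots\times F(x_n).$$
We use trees as in [11]. Let $\sigma$ range over the sequences of nonnegative integers of length at most $k$. Write $\sigma|l$ for the first $l$ terms of $\sigma$, and $\sigma^-$ for $\sigma$ without its last term.

A *tree* is a bounded family $(x_\sigma)$ in $H$ whose increments $\Delta_\sigma=x_\sigma-x_{\sigma^-}$ form a weakly null sequence when enumerated in any order. It is *negative for $F$* if there are $\varepsilon\in(0,1]$ and weights $\alpha_l\ge0$ with sum one such that
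$$h_{F^\varepsilon}\Big(x_\sigma;\ x_\sigma-\sum_{l=0}^{k-1}\alpha_lx_{\sigma|l}\Big)\le-\varepsilon\qquad\text{whenever $\sigma$ has length } k. \tag{8}$$

**Lemma 2.4.** *Let $F$ be a mapping on $H$ of linear growth that has a negative tree. Then there are $N$, $\gamma>0$ and an operator $G$ of class $(S)_+$ on $H^N$, Lipschitz on bounded sets, such that $F_N+G$ is coercive and*
$$|Y+G(Z)|\ge\gamma\qquad\text{for all } Z\in H^N,\ Y\in(F^\gamma)_N(Z).$$

**Proof.** We attach one auxiliary equation to each level of the tree. Inequality (8) will force one of them to be unsolvable.

*Step 1: the auxiliary equation.* We adapt the idea of Lin and Sternfeld [10] of shifting along an infinite polygon. Let $e_0,e_1,\dots$ be an orthonormal basis of $H$, and let $\zeta:[0,\infty)\to H$ interpolate $\zeta(i)=e_i$ linearly. Let $\rho(a)$ be the distance from $a$ to the image $\Gamma$ of $\zeta$, and put $\eta=1/100$. For $\rho(a)<4\eta$ define
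$$s(a)=\frac{\sum_i i\,(a_i-1/4)_+}{\sum_i(a_i-1/4)_+}.$$
If $|a-\zeta(t)|<4\eta$, only the coordinates $\lfloor t\rfloor$ and $\lceil t\rceil$ contribute, and one of them exceeds $0.46$. Hence $\lfloor t\rfloor\le s(a)\le\lceil t\rceil$, and $s$ is locally Lipschitz with a uniform constant.

Let $\omega(a)$ equal $1$ for $\rho\le\eta$ and $0$ for $\rho\ge2\eta$. Let $\chi(a)$ equal $1$ for $\rho\le2\eta$ and $0$ for $\rho\ge3\eta$. Both are affine in $\rho$ in between. For $\pi\in[0,1]$ put
$$u(a)=\chi\,\zeta(s),\qquad \Phi(a,\pi)=\chi\,\zeta\big((s-3+6\pi\omega)_+\big)+(1-\chi)e_0 ,$$
where terms with $\chi=0$ are zero. These functions are Lipschitz and have norm at most one. We claim that
$$|a-\Phi(a,\pi)|<\eta\quad\Longrightarrow\quad\chi(a)=1\ \text{ and }\ \pi<1. \tag{9}$$
If $\Phi\notin\Gamma$, then $0<\chi<1$, $\omega=0$ and $s>3$. In that case $\Phi$ vanishes in the coordinates $\lfloor t\rfloor,\lceil t\rceil$, so $|a-\Phi|>0.46$. The hypothesis of (9) therefore forces $\Phi\in\Gamma$, and hence $\rho(a)<\eta$. If $\pi=1$, then $\Phi=\zeta(s+3)$ again vanishes in those coordinates. This proves (9).

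Let $a_j\rightharpoonup a$ and $\pi_j\in[0,1]$, and write $\Phi_j=\Phi(a_j,\pi_j)$. Along a subsequence, $E=\lim\langle a_j-\Phi_j,a_j-a\rangle$ exists and one of two cases occurs.

- *Tame case:* $u(a_j)$ and $\Phi_j$ converge and are supported on a fixed finite set of coordinates. Then $E=\lim|a_j-a|^2$.
- *Escaping case:* $|a_j-\zeta(t_j)|<3\eta$ with $t_j\to\infty$. Then $|a|\le3\eta$, so $\langle a_j-\Phi_j,a_j-a\rangle$ is within $1/4$ of $\langle\zeta(t_j)-\Phi_j,\zeta(t_j)\rangle$.

We have $1/2\le|\zeta|^2\le1$. In the escaping case, $\Phi_j\perp\zeta(t_j)$ for large $j$ if $\pi_j=0$. So in that case
$$E\ge-1,\qquad\text{and}\qquad E\ge1/4\ \text{ if all }\pi_j=0. \tag{10}$$

*Step 2: the operator.* Let $a^1,\dots,a^k\in H$. For $0\le r<n$ and $0\le l\le k$ define
$$\Xi^l_r=x_\emptyset+\sum_{m=1}^l\ \sum_{i_1,\dots,i_m}u_{i_1}(a^1)\cdots u_{i_m}(a^m)\,\Delta_{(\lfloor(i_1+r)/n\rfloor,\dots,\lfloor(i_m+r)/n\rfloor)},$$
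and put $\Xi^l=(\Xi^l_r)_r\in H^n$. Each $u(a)$ has at most two nonzero coordinates. They are adjacent and nonnegative, with sum $\chi(a)$. Hence $\Xi^l$ is Lipschitz, and $|\Xi_r^l|\le B$ with $B$ independent of $n$.

For a given $i$, the integers $\lfloor(i+r)/n\rfloor$ and $\lfloor(i+1+r)/n\rfloor$ differ for only one $r$. Consequently, if all $\chi(a^m)=1$, then for all but at most $k$ values of $r$ there is a $\sigma$ of length $k$ with
$$\Xi_r^l=x_{\sigma|l}\qquad(0\le l\le k). \tag{11}$$

Let $c$ be a growth constant for $F^1$. Fix $n$ and $\gamma$ so that
$$(n-k)\varepsilon-2kBc(2+B)\ge k+3,\qquad 0<\gamma\le\min\{\varepsilon/2,\ 1/(2B\sqrt n)\}.$$
Let $\Lambda$ be large and $\delta>0$ small. Put $N=n+k$, and write points of $H^N$ as $Z=(X,\delta a^1,\dots,\delta a^k)$ with $X\in H^n$. For $1\le l\le k$ set
$$g=\Lambda(X-\Xi^k),\qquad b_l=\langle g,\Xi^k-\Xi^{l-1}\rangle,$$
$$\pi_l=\min\{1,(b_l-k-1)_+\},\qquad \mu_l=1+4(k+1-b_l)_+ .$$
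Define
$$G(Z)=\Big(g,\ \big(\delta^{-1}\mu_l\,(a^l-\Phi(a^l,\pi_l))\big)_{l=1}^k\Big).$$
This operator is Lipschitz on bounded sets. Since $\mu_l=O(1+|X|)$ and
$$\mu_l\langle a^l-\Phi,a^l\rangle\ge|a^l|^2-|a^l|-\mu_l/4,$$
the sum $F_N+G$ is coercive when $\Lambda>c$ and $c\delta^2<1$.

*Step 3: $G$ is of class $(S)_+$.* Let $Z_j\rightharpoonup Z$ and $\limsup\langle G(Z_j),Z_j-Z\rangle\le0$. It suffices to find a norm convergent subsequence. We may assume that all scalar quantities below converge and that each sequence $(a^l_j)_j$ is tame or escaping. We may also assume that each $\pi_l$ is zero for all $j$ or positive for all $j$. In the latter case $\mu_l=1$ and $b_l>k+1$.

Suppose that $l$ is the first escaping level. Then $\Xi_j^{l-1}$ converges in norm, say to $\Xi$. Also $\Xi_j^k-\Xi_j^{l-1}\rightharpoonup0$, because the $l$th index of every increment occurring in it tends to infinity. With $v_j=X_j-\Xi_j^k\rightharpoonup v=X-\Xi$, we obtain
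$$\lim\langle g_j,X_j-X\rangle=\Lambda\lim\langle v_j,v_j-v\rangle+\lim b_l\ge\lim b_l .$$
By (10), level $l$ contributes at least $k+1-\lim b_l$ to $\lim\langle G(Z_j),Z_j-Z\rangle$ if $\pi_l=0$, and at least $-1$ otherwise. In either case the $X$ block and level $l$ together contribute at least $k$. Each other level contributes at least $-1$. The total is at least $1$, a contradiction.

All levels are therefore tame. Then $\Xi_j^k$ converges, and the total equals
$$\lim\Big(\Lambda|X_j-X|^2+\sum_l\mu_l|a^l_j-a^l|^2\Big).$$
Hence $Z_j\to Z$.

*Step 4: the lower bound.* Suppose $Y\in(F^\gamma)_N(Z)$ and $|Y+G(Z)|<\gamma$. Linear growth gives
$$\Lambda|X-\Xi^k|\le1+c\big(\sqrt n(1+B)+|X-\Xi^k|\big),\qquad |a^l-\Phi|\le\delta(1+c+c\delta|a^l|).$$
For $\Lambda$ large and $\delta$ small, independently of $Z$, it follows that $|X-\Xi^k|\le\varepsilon/2$ and $|a^l-\Phi|<\eta$. By (9), every $\chi(a^l)=1$ and every $b_l<k+2$.

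Put $v=\Xi^k-\sum_{l<k}\alpha_l\Xi^l$, so that $|v_r|\le2B$. For the indices $r$ in (11) we have $Y_r\in F^\varepsilon(x_\sigma)$, and (8) gives $\langle Y_r,v_r\rangle\le-\varepsilon$. For the other indices $r<n$ we have $\langle Y_r,v_r\rangle\le2Bc(2+B)$. The choice of $n$ and $\gamma$ now yields
$$\sum_{l=1}^k\alpha_{l-1}b_l=\langle g,v\rangle\ge k+3-2B\sqrt n\,\gamma\ge k+2 .$$
This contradicts $b_l<k+2$. ∎

The next theorem assumes no continuity of $F$.

**Theorem 2.5.** *For a mapping $F$ on $H$ of linear growth, the following are equivalent.*

(a) *For every $\varepsilon>0$ and every closed ball, $F^\varepsilon$ has a selection on that ball of defect at most $\varepsilon$.*

(b) *Let $n\ge1$ and let $K\subset H^n$ be a closed convex cone. Let $G$ be of class $(S)_+$ on $H^n$ and uniformly continuous on bounded sets, with $F_n+G$ coercive. Then for every $\varepsilon>0$ there are $x\in K$ and $w\in(F^\varepsilon)_n(x)+G(x)$ such that*
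$$\operatorname{dist}(w,K^*)\le\varepsilon,\qquad|\langle w,x\rangle|\le\varepsilon .$$

(c) *No tree is negative for $F$.*

**Proof.** (a)⇒(b). Choose $R>2$ so that $\langle y+G(x),x\rangle\ge1$ for $|x|\ge R-2$ and $y\in F_n(x)$. By boundedness and uniform continuity, all small $r>0$ satisfy
$$\langle y+G(x),x\rangle\ge1/2\qquad\text{for } R-1\le|x|\le R,\ y\in(F^r)_n(x). \tag{12}$$
Let $C=\{z\in K:|z|\le R\}$. For small $\theta>0$, (a) gives a selection of $(F^\theta)_n$ on $C$ of defect at most $n\theta$. Apply Lemma 2.2 to it and to $G+\sqrt\theta\,I$. Since $G$ has defect zero, (5) implies
$$\limsup|x_m-x|\le\tau,\qquad\text{where }\tau=(n\sqrt\theta)^{1/2}.$$
Therefore $y\in(F^{\theta+2\tau})_n(x)$. Moreover, $w=y+G(x)$ satisfies $\langle w,z-x\rangle\ge-\kappa$ on $C$, where $\kappa\to0$ as $\theta\to0$.

Taking $z=0$ gives $\langle w,x\rangle\le\kappa$, so $|x|<R-1$ by (12) when $\theta$ is small. Taking $z=x+v$ with $v\in K$ and $|v|\le1$ then gives $\operatorname{dist}(w,K^*)\le\kappa$ and $\langle w,x\rangle\ge-R\kappa$.

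(b)⇒(c). Apply Lemma 2.4 and take $K=H^N$.

(c)⇒(a). Fix $\varepsilon\in(0,1]$ and the ball $C$ of radius $R$ about $0$. Let $M$ bound $F^\varepsilon$ on $C$, and choose $k$ with $MR/\sqrt k\le\varepsilon$. Call $(z_0,\dots,z_k)\in C^{k+1}$ *bad* if
$$h_{F^\varepsilon}\Big(z_k;\ z_k-\frac1k\sum_{l<k}z_l\Big)\le-\varepsilon .$$
By downward induction, call $(z_0,\dots,z_l)$ bad if every weak neighborhood of $z_l$ contains a $z$ for which $(z_0,\dots,z_l,z)$ is bad.

Suppose some $(z_0)$ were bad. Starting from $x_\emptyset=z_0$, we could choose $x_\sigma$ so that all branches are bad and $x_\sigma$ is within $2^{-\sum_i\sigma_i}$ of $x_{\sigma^-}$ in the weak metric. This would be a negative tree. So no sequence with one term is bad.

Every sequence that has at most $k$ terms and is not bad has a weak neighborhood of its last term in which no point gives a bad extension. Let $U(p_1,\dots,p_m)$ be the intersection of these neighborhoods over the finitely many such sequences $(p_{i_1},\dots,p_{i_l})$ with $i_1\le\dots\le i_l=m$. Apply Lemma 2.1. By (i) and induction, no sequence $(p_{i_1}(x),\dots,p_{i_k}(x),x)$ with $i_1\le\dots\le i_k$ is bad.

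By Maurey's sampling argument, every convex combination of the $p_i(x)$ is within $R/\sqrt k$ of an average of $k$ of them, with repetitions allowed. Hence (4) holds for $F^\varepsilon$ with $\varepsilon_i=2\varepsilon$. Since $F^\varepsilon\subset F^{2\varepsilon}$ and $\varepsilon$ is arbitrary, (a) follows. ∎

For pointwise laws we obtain exact solutions and a finite-dimensional criterion, and no powers are needed.

**Theorem 2.6.** *Let $\varphi$ be an upper semicontinuous mapping on $\mathbb R^d$ with nonempty compact convex values and linear growth. On $H=L^2((0,1);\mathbb R^d)$ define*
$$F(x)=\{y\in H:\ y(t)\in\varphi(x(t))\text{ a.e.}\}.$$
*The following are equivalent.*

(a) *$\varphi$ contains a relaxed monotone mapping on $\mathbb R^d$.*

(b) *GCP$(F+G,K)$ has a solution whenever $K\subset H$ is a closed convex cone, $G:K\to H$ is of class $(S)_+$, and $F+G$ satisfies (2) with a bounded set $D$.*

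(c) *Zero belongs to the closure of the range of $F+G$ whenever $G:H\to H$ is of class $(S)_+$ and Lipschitz on bounded sets, and $F+G$ is coercive.*

(d) *For every finitely valued martingale $X_0,\dots,X_k$ in $\mathbb R^d$ and all numbers $\alpha_l\ge0$,*
$$\mathbb E\,h_\varphi\Big(X_k;\ \sum_{l<k}\alpha_l(X_k-X_l)\Big)\ge0. \tag{13}$$

**Proof.** (a)⇒(b). Let $\psi\subset\varphi$ be relaxed monotone. Closing its graph and then taking convex hulls of its values preserves both properties, by compactness of the values. We may therefore assume that $\psi$ is upper semicontinuous. By measurable selection,
$$h_F(x;v)=\int_0^1h_\varphi(x(t);v(t))\,dt,$$
and the same formula holds for the mapping on $H$ induced by $\psi$. The latter satisfies (3), and $F$ is upper hemicontinuous by Fatou's lemma. Theorem 2.3 applies.

(b)⇒(c). Take $K=H$ and let $D$ be a large ball.

(c)⇒(d). Suppose that the expectation in (13) equals $-3\kappa<0$, with the weights normalized to have sum one. By sampling successively from the conditional distributions, represent $X_l$ as $g_l(U_0,\dots,U_l)$. Here the $U_l$ are independent and uniform, and integrating $g_l$ in its last variable gives $g_{l-1}$.

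Choose independent uniform variables $U_\sigma$ on $(0,1)$. For $\sigma$ of length $l$ put
$$x_\sigma=g_l(U_\emptyset,U_{\sigma|1},\dots,U_\sigma).$$
The increments are bounded and mutually orthogonal, so $(x_\sigma)$ is a tree. Each branch has the law of the martingale.

Only finitely many pairs $(\xi;v)$ occur as arguments in (13). By upper semicontinuity and linear growth, there is an $L$ such that for all of them
$$h_\varphi(\xi';v)\le h_\varphi(\xi;v)+\kappa+L|\xi'-\xi|\qquad(\xi'\in\mathbb R^d).$$
The left side of (8) is thus at most $-2\kappa+L\varepsilon$, and the tree is negative for small $\varepsilon$.

Let $G$ be given by Lemma 2.4. Concatenating $N$ functions on $N$ equal subintervals defines a bijection $J:H^N\to H$. It is a multiple of an isometry and satisfies $JF_N=FJ$. Then $JGJ^{-1}$ contradicts (c).

(d)⇒(a). We use Burkholder's method of extremal functions [3]. Consider finitely valued martingales $(X_t)_{t\ge0}$ that change only at finitely many fixed times. Write $X$ for the final value and $I=\int_0^\infty(X-X_t)\,dt$. Then (d) says that $\mathbb E\,h_\varphi(X;I)\ge0$. Define
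$$V(w,x)=\inf\{\mathbb E\,h_\varphi(X;\,X-w+I):\ \mathbb EX=x\}.$$
The constant martingale gives
$$V(w,x)\le h_\varphi(x;x-w). \tag{14}$$
Choosing between two martingales by an initial coin toss shows that $V(w,\cdot)$ is convex. Letting a martingale of mean $w$ first wait at $w$ for one unit of time shows, by (d), that $V(w,w)\ge0$. Hence $V(w,w)=0$, and the convex function $V(w,\cdot)$ is finite everywhere.

Let $0<\lambda<1$ and $w'=x+\lambda(w-x)$. Given a martingale of mean $x$, let it first wait at $x$ for time $(1-\lambda)/\lambda$, and then run it with time stretched by $1/\lambda$. Its new integral $I'$ satisfies $X-w'+I=\lambda(X-w+I')$. Therefore
$$V(x+\lambda(w-x),x)\ge\lambda V(w,x). \tag{15}$$

Let $\psi(w)$ be the subdifferential of $V(w,\cdot)$ at $w$. It is nonempty, compact and convex, and
$$h_\psi(w;v)=\inf_{t>0}\frac{V(w,w+tv)}t .$$
By (14) and upper semicontinuity, $\psi\subset\varphi$. Applying (15) with $x=w+(1+t)v$ and $\lambda=t/(1+t)$ gives
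$$\frac{V(w+v,\,w+v+tv)}t\ge\frac{V(w,\,w+(1+t)v)}{1+t}\ge h_\psi(w;v).$$
Thus $h_\psi(w+v;v)\ge h_\psi(w;v)$, which is (3). ∎

If $\varphi$ is single-valued, condition (a) is monotonicity. If $d=1$, it says that $\varphi$ has a nondecreasing selection. In general it is weaker than having a monotone selection.

**Example 2.7.** *There is a continuous, positively homogeneous, relaxed monotone mapping on $\mathbb R^{11}$ with no monotone selection.*

**Proof.** Take the graph formed by three paths $\alpha,a_j,j,b_j,\beta$ $(j=1,2,3)$ that share only their endpoints. Index the standard basis $(e_s)$ of $\mathbb R^{11}$ by its vertices, and put
$$d_s=\sum_{t\sim s}(e_s-e_t),\qquad p_s=e_s\wedge d_s .$$
The coefficient of $e_s\wedge e_t$ in $\sum c_rp_r$ is $c_t-c_s$ if $s\sim t$, and zero otherwise. So the only linear relation among the $p_s$ is $\sum p_s=0$. Let $\Pi$ be their span. For $j=1,2,3$ put
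$$L_j=\operatorname{span}(e_j,\ e_{a_j}+e_{b_j}),\qquad T_j=L_j\wedge\mathbb R^{11},\qquad N_j(p)=\operatorname{dist}(p,T_j+\Pi).$$
The planes $L_j$ are mutually orthogonal, and $p_j$ spans $L_j\wedge L_j$.

Suppose that $\sum c_sp_s\in T_i+T_j$ with $i\ne j$. As a bilinear form, it vanishes on $(L_i+L_j)^\perp$. Testing on the edges of the third path shows that $c$ is constant there, say zero. Testing $e_{a_j}-e_{b_j}$ against $e_\alpha$ and $e_\beta$ gives $c_{a_j}=c_{b_j}=0$, and likewise for $i$. It follows that
$$T_j\cap(T_i+\Pi)\subset\mathbb Rp_j+L_i\wedge L_j .$$
Using both choices of $i$, we see that the seminorm $\max_iN_i$ vanishes on $T_j$ only along $\mathbb Rp_j$. So for some $c>0$,
$$\max_iN_i(q)\ge c\operatorname{dist}(q,\mathbb Rp_j)\qquad(q\in T_j). \tag{16}$$

For $x\neq0$ let $r_j(x)=\operatorname{dist}(x,L_j)/|x|$, and fix $0<\rho<\min\{c/6,1/10\}$. We claim that
$$\rho\le r_j(x)\le2\rho,\quad x\wedge v\ne0\quad\Longrightarrow\quad N_j(x\wedge v)<\max_iN_i(x\wedge v). \tag{17}$$
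Decompose $x=x_0+x_1$ and $v=v_0+v_1$ along $L_j\oplus L_j^\perp$. After subtracting a multiple of $x$ from $v$, we may assume $v_0\perp x_0$. Then $q=x\wedge v-x_1\wedge v_1$ lies in $T_j$, and its distance from $\mathbb Rp_j$ is
$$\tau=(|x_0|^2|v_1|^2+|x_1|^2|v_0|^2)^{1/2}>0 .$$
Also $|x_1\wedge v_1|\le3\rho\tau$. Hence $N_j(x\wedge v)\le3\rho\tau$, whereas $\max_iN_i(x\wedge v)\ge(c-3\rho)\tau$ by (16). This proves (17).

Choose bivectors $A_j,B_j$ with $\langle A_j,p_j\rangle=-1$ and $\langle B_j,p_s\rangle=-1$ for all $s\ne j$. Let $Q_j(x)$ equal $A_j$ for $r_j\le\rho$ and $B_j$ for $r_j\ge2\rho$, and let it be affine in $r_j$ in between. Define $h(0;v)=0$ and
$$h(x;v)=\max_j\big\{MN_j(x\wedge v)+\langle Q_j(x),x\wedge v\rangle\big\}\qquad(x\neq0).$$
This function is continuous, positively homogeneous in $x$ and sublinear in $v$. It is therefore the support function of a continuous homogeneous mapping $\varphi$.

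The planes through $0$ that meet $\{\rho\le r_j\le2\rho\}$ form a compact set. By (17), for large $M$ the index $j$ never attains the maximum when $x$ and $v$ span such a plane. On any other plane, $Q_j$ is constant away from $0$. Hence $h(x+v;v)=h(x;v)$ for all $x,v$, both sides being zero if $x\wedge v=0$. So $\varphi$ is relaxed monotone.

Finally, $h(e_s;d_s)=-1$ for every vertex $s$. A monotone selection $f$ would give
$$-11\ge\sum_s\langle f(e_s),d_s\rangle=\sum_{\text{edges }\{s,t\}}\langle f(e_s)-f(e_t),e_s-e_t\rangle\ge0,$$
which is impossible. ∎

For this $\varphi$, the mapping $F$ of Theorem 2.6 has no monotone selection either, since restricting one to constant functions and integrating would give a monotone selection of $\varphi$.

The necessity statements above use the full stated class of $(S)_+$ perturbations. We do not claim them when only constant or monotone perturbations are allowed. In finite dimensions, where the problem was treated by Saigal [13], every bounded selection has defect zero, so the obstruction found here is purely infinite-dimensional.

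## References

1. F. E. Browder, Fixed point theory and nonlinear problems, *Bull. Amer. Math. Soc.* **9** (1983), 1-39.

2. F. E. Browder and P. Hess, Nonlinear mappings of monotone type in Banach spaces, *J. Funct. Anal.* **11** (1972), 251-294.

3. D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, *Ann. Probab.* **12** (1984), 647-702.

4. T. Donchev, Surjectivity and fixed points of relaxed dissipative multifunctions. Differential inclusions approach, *J. Math. Anal. Appl.* **299** (2004), 525-533.

5. T. Donchev and E. Farkhi, Stability and Euler approximation of one-sided Lipschitz differential inclusions, *SIAM J. Control Optim.* **36** (1998), 780-796.

6. E. Ernst and M. Théra, A converse to the Lions-Stampacchia theorem, *ESAIM Control Optim. Calc. Var.* **15** (2009), 810-817.

7. P. Hess, On nonlinear mappings of monotone type homotopic to odd operators, *J. Funct. Anal.* **11** (1972), 138-167.

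8. S. Karamardian, Generalized complementarity problem, *J. Optim. Theory Appl.* **8** (1971), 161-168.

9. M. Lassonde, Convex KKM maps, monotone operators and Minty variational inequalities, arXiv:1503.06363 (2015).

10. P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* **93** (1985), 633-639.

11. E. Odell and Th. Schlumprecht, Trees and branches in Banach spaces, *Trans. Amer. Math. Soc.* **354** (2002), 4085-4108.

12. J. Rieger and T. Weth, Localized solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces, *SIAM J. Optim.* **26** (2016), 227-246.

13. R. Saigal, Extension of the generalized complementarity problem, *Math. Oper. Res.* **1** (1976), 260-266.

14. J.-C. Yao, *A Generalized Complementarity Problem in Hilbert Space*, Technical Report SOL 90-5, Department of Operations Research, Stanford University, 1990.
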